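# A Short Proof of the Convergence Guarantees for Learning Optimal Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Mueller, Reshef, Du and Jaakkola (2017), which bounds the distance between the true gain of an intervention and a posterior quantile of that gain under a Gaussian Process prior. The original argument rests on a posterior contraction theorem of van der Vaart and van Zanten. Ours quotes no contraction theorem: it averages the residuals of a posterior draw over the cells of a grid and applies Jensen's inequality. The resulting estimate has a better exponent, is uniform over personalized interventions, and also gives the population guarantee. We further observe that the original Lipschitz hypothesis, read literally, admits only priors on constant functions. Our main argument does not use this fact and covers nondegenerate priors as well.

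## 1 Introduction

An analyst who chooses an intervention from observational data needs the criterion being optimized to resemble the actual benefit. Suppose the data $\mathcal D_n=\{(x^{(i)},y^{(i)})\}_{i=1}^n$ are IID samples from

$$Y=f^*(X)+\varepsilon,$$

with noise independent of the covariates, and that an intervention replaces covariates $x$ by $T(x)$ while leaving $f^*$ unchanged. Mueller et al. (2017) place a Gaussian Process (GP) prior on the regression function and score $T$ by a low posterior quantile of its gain. Their Theorem 1 bounds the expected error of this score for an individual, and their Theorem 2 does so for a population.

Most of the work in their proof lies in an imported bound on the $L^2$ risk of the posterior. A simple observation makes that bound unnecessary. If the regression function were really drawn from the prior, the residuals of a posterior draw would be distributed exactly as the noise. For a fixed $f^*$, the cost of pretending this is controlled by the prior mass near $f^*$. Hence a posterior draw and $f^*$ both leave small average residuals in every cell of a grid, and two Lipschitz functions with this property are close everywhere.

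This paper contributes: (1) a proof of both theorems whose only outside ingredients, beyond elementary inequalities, are the binomial Chernoff bound and the Cameron–Martin formula, (2) a uniform bound with a better exponent, obtained at no extra cost, (3) an account of which priors the Lipschitz hypothesis admits.

## 2 Related Work

The only earlier proof we know is that of Mueller et al. (2017). It starts from the random-design risk bound of van der Vaart and van Zanten (2011), whose proof requires Borell's inequality, entropy estimates for a sieve, exponentially powerful tests, and a comparison of empirical and population norms. Mueller et al. then localize this bound to small balls, integrate quantile functions, and add two lemmas for the population case. We keep two of their ideas: Lipschitz continuity turns local averages into point values, and passing from a mean to a quantile costs a factor $1/\alpha$. We use neither their lemmas nor the risk bound.

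Transferring statements from the Bayesian joint distribution to a fixed truth goes back to Schwartz (1965) and is developed in general form by Kleijn (2021). Our Lemma 1 is an instance of this principle. It combines the variational inequality of Donsker and Varadhan (1975) with the resolvability bound of Barron (1999), and Zhang (2006) applies related inequalities to posteriors. The shifted-ball estimate in Lemma 2 is classical (Kuelbs, Li and Linde, 1994). We include the short proofs of both lemmas.

The closest approach in spirit is that of Giné and Nickl (2011), who obtain supremum-norm contraction in density estimation from the concentration of linear estimators in place of entropy conditions. Our cell averages play the role of those estimators. Castillo (2014) obtains optimal supremum-norm rates for particular priors, which we do not attempt.

## 3 Methods

Let $\Pi$ be the prior and let $f$ be a draw from the posterior given $\mathcal D_n$. The symbol $\mathbb E$ averages over both the data and this draw, and $F_G^{-1}(\alpha)$ is the posterior $\alpha$-quantile of $G$. We reduce both kinds of intervention to the *oscillation* of $f-f^*$ over the covariate domain $\mathcal C$, where

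$$\operatorname{osc}(u):=\sup_{x,x'\in\mathcal C}|u(x)-u(x')|.$$

### 3.1 Interventions on an Individual

The posterior and true gains at $x$ are

$$G_x(T):=f(T(x))-f(x),\qquad G^*_x(T):=f^*(T(x))-f^*(x).$$

Whenever $x,T(x)\in\mathcal C$,

$$|G_x(T)-G_x^*(T)|\le \operatorname{osc}(f-f^*).\tag{1}$$

### 3.2 Interventions on a Population

For a fixed measurable $T$, define

$$G_n(T):=\frac1n\sum_{i=1}^nG_{x^{(i)}}(T),\qquad G^*_n(T):=\frac1n\sum_{i=1}^nG^*_{x^{(i)}}(T),\qquad G_X^*(T):=\mathbb E_{x\sim p_X}[G_x^*(T)].$$

If $\Pr(T(X)\in\mathcal C)=1$, averaging (1) shows that almost surely

$$|G_n(T)-G_n^*(T)|\le \operatorname{osc}(f-f^*).\tag{2}$$

## 4 Theoretical Results

We number the conditions as Mueller et al. do:

- (A1) The covariates lie in $\mathcal C:=[0,1]^d$.
- (A2) $0<\alpha\le 1/2$.
- (A3) The noise variables are IID $N(0,\sigma^2)$, and the posterior uses this likelihood.
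- (A4) For some $\rho>0$, the prior gives probability one to the Hölder space $C^\rho[0,1]^d$.
- (A5) $f^*$ and all functions supported by the prior are $L$-Lipschitz on $\mathcal C$.
- (A6) The covariate density satisfies $0<a\le p_X\le b$ on $\mathcal C$.

For a $\mathrm{GP}(0,k)$ prior with positive-definite kernel $k$ and reproducing kernel Hilbert space $\mathcal H_k$, the concentration function is

$$\phi_{f^*}(\epsilon):=\inf_{h\in\mathcal H_k:\,\|h-f^*\|_\infty<\epsilon}\|h\|_k^2-\log\Pi(g:\|g\|_\infty<\epsilon).$$

Write $\epsilon_n:=\psi_{f^*}^{-1}(n)$ for the generalized inverse of the nonincreasing function $\psi_{f^*}(\epsilon):=\phi_{f^*}(\epsilon)/\epsilon^2$, and set

$$\Psi_{f^*}(n):=\begin{cases}\epsilon_n^2&\text{if }\epsilon_n\le n^{-d/(4\rho+2d)},\\ n\,\epsilon_n^{(4\rho+4d)/d}&\text{otherwise.}\end{cases}$$

Equivalently, $\Psi_{f^*}(n)=\epsilon_n^2\max\{1,n\epsilon_n^{(4\rho+2d)/d}\}$. We need only two consequences of these definitions:

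$$\phi_{f^*}(\epsilon)\le n\epsilon^2\ \text{ for all }\epsilon>\epsilon_n,\qquad\qquad \epsilon_n^2\le\Psi_{f^*}(n).\tag{3}$$

The first two theorems are those of Mueller et al. The constant $C$ depends on $p_X$ and on the GP model, meaning $k$, $d$ and $\sigma$. All proofs appear in §S1.

**Theorem 1.** *For a $\mathrm{GP}(0,k)$ prior, assume (A1)–(A6). Then for all $x,T(x)\in\mathcal C$:*

$$\mathbb E\,\Big|F^{-1}_{G_x(T)}(\alpha)-G_x^*(T)\Big|\le\frac C\alpha\Big(L+\frac1a\Big)\Psi_{f^*}(n)^{1/[2(d+1)]}.$$

**Theorem 2.** *In the same setting, if $\Pr(T(X)\in\mathcal C)=1$:*

$$\mathbb E\,\Big|F^{-1}_{G_n(T)}(\alpha)-G_X^*(T)\Big|\le\frac C\alpha\Big[L\sqrt{\frac dn}+\Big(L+\frac1a\Big)\Psi_{f^*}(n)^{1/[2(d+1)]}\Big].$$

Both follow from one estimate in which the prior need not be Gaussian. Let $U_\eta:=\{g:\|g-f^*\|_\infty<\eta\}$, and let $\eta_n$ be the infimum of those $\eta\in(0,1)$ satisfying

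$$\log(2/\eta)-\log\Pi(U_\eta)\le n\eta^2,\tag{4}$$

with $\eta_n:=1$ if there are none. Writing $\operatorname{Lip}(u)$ for the least Lipschitz constant of $u$, we relax (A5) to:

- (A5′) $\mathbb E[\operatorname{Lip}(f-f^*)^2]\le 4L^2$.

This follows from (A5) because the posterior is absolutely continuous with respect to the prior.

**Theorem 3.** *Let $f^*$ be continuous and let $\Pi$ be any Borel prior on the continuous functions on $\mathcal C$. Under (A1), (A3), (A5′) and (A6):*

$$\mathbb E\operatorname{osc}(f-f^*)\le C(L+1)\,\eta_n^{2/(d+2)},$$

*where $C$ depends only on $d$, $\sigma$ and $a$.*

For GP priors $\eta_n\le C\epsilon_n$ (Lemma 2), so the exponent $1/[2(d+1)]$ in Theorems 1 and 2 can be raised to $1/(d+2)$. Because (1) holds for all $x$ and $T$ at once, Theorem 1 also remains true with a supremum over $x,T(x)\in\mathcal C$ inside the expectation. A personalized intervention that maximizes the quantile therefore has expected regret at most twice the bound.

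## 5 The Lipschitz Condition

For a Gaussian prior, (A5) is much more restrictive than it appears, since a Gaussian increment cannot be bounded unless it is deterministic.

**Theorem 4.** *Under the hypotheses of Theorem 1, the prior is concentrated on constant functions, and Theorems 1 and 2 hold with $C=\sqrt d$. This remains true if $k$ is merely positive semidefinite.*

The literal statements thus have a second proof of a few lines, with a constant free of $k$, $\sigma$ and $p_X$. That proof says nothing about learning a nonconstant function, which is why our main route goes through Theorem 3.

Theorem 3 applies to every prior on $L$-Lipschitz functions when $f^*$ is $L$-Lipschitz. An example is a GP conditioned on $\{\operatorname{Lip}\le L\}$, when this event has positive probability. Here $\eta_n\to0$ whenever $f^*$ lies in the supremum-norm support of the prior. Unconditioned GP priors are covered at the price of an additional factor.

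**Theorem 5.** *Assume (A1), (A3) and (A6), and let $f^*$ be $L$-Lipschitz. Suppose $k\not\equiv0$ and almost every path of the $\mathrm{GP}(0,k)$ prior is Lipschitz, with a constant that may depend on the path. Then:*

$$\mathbb E\operatorname{osc}(f-f^*)\le C\big(L+1+\sqrt n\,\epsilon_n\big)\,\epsilon_n^{2/(d+2)}.$$

For the squared exponential kernel, $-\log\Pi(\|g\|_\infty<\epsilon)=O((\log(1/\epsilon))^{d+1})$ as $\epsilon\to0$ (van der Vaart and van Zanten, 2011). If $f^*\in\mathcal H_k$, then $n\epsilon_n^2=O((\log n)^{d+1})$, and both intervention objectives converge at rate $n^{-1/(d+2)}$ up to logarithmic factors.

## 6 Discussion

The convergence of the intervention objectives comes from three facts: the prior puts enough mass near the truth, the data visit every cell of a grid, and the error $f-f^*$ varies little within a cell. Gaussianity of the prior serves only to express the first fact through the concentration function. The Hölder exponent $\rho$ and the density bound $b$ play no part. We do not claim that the rates are optimal, and Theorem 5 is informative only when $\epsilon_n$ decays quickly.

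## References

Barron, A. R. (1999). Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. *Bayesian Statistics 6*, 27–52.

Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society.

Castillo, I. (2014). On Bayesian supremum norm contraction rates. *Annals of Statistics* 42. arXiv:1304.1761.

Donsker, M. D. and Varadhan, S. R. S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics* 28, 1–47.

Giné, E. and Nickl, R. (2011). Rates of contraction for posterior distributions in $L^r$-metrics, $1\le r\le\infty$. *Annals of Statistics* 39, 2883–2911.

Kleijn, B. J. K. (2021). Frequentist validity of Bayesian limits. *Annals of Statistics* 49. arXiv:1611.08444.

Kuelbs, J., Li, W. V. and Linde, W. (1994). The Gaussian measure of shifted balls. *Probability Theory and Related Fields* 98, 143–162.

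Mueller, J., Reshef, D. N., Du, G. and Jaakkola, T. (2017). Learning optimal interventions. *AISTATS*, PMLR 54, 1039–1047. arXiv:1606.05027.

Schwartz, L. (1965). On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 4, 10–26.

van der Vaart, A. W. and van Zanten, J. H. (2008). Reproducing kernel Hilbert spaces of Gaussian priors. *IMS Collections* 3, 200–222.

van der Vaart, A. W. and van Zanten, J. H. (2011). Information rates of nonparametric Gaussian process methods. *Journal of Machine Learning Research* 12, 2095–2119.

Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics* 34, 2180–2210.

---

# Supplementary Material

## S1 Proofs

### Notation and Definitions

$\mathbb E_g$ is expectation over data generated with the function $g$ in place of $f^*$. The positive constants $c,C$ may change between occurrences, and never depend on $n$, $\alpha$, $L$, $f^*$, $x$ or $T$.

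Theorems 1–3 use two standard facts.

*Chernoff bound.* A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.

*Cameron–Martin formula* (van der Vaart and van Zanten, 2008, Lemma 3.1). If $g\sim\Pi=\mathrm{GP}(0,k)$ and $h\in\mathcal H_k$, the law of $g+h$ has density $\exp(W_h-\|h\|_k^2/2)$ with respect to $\Pi$, where the random variable $W_h$ is linear in $h$.

### Proof of Theorems 1 and 2

Let $q$ be an $\alpha$-quantile of a random variable $G$, and let $t\in\mathbb R$. By (A2), the events $\{G\le q\}$ and $\{G\ge q\}$ both have probability at least $\alpha$. On one of them $|G-t|\ge|q-t|$. Hence $\alpha|q-t|$ is at most the mean of $|G-t|$.

Apply this under the posterior, where $G_x^*(T)$ and $G_n^*(T)$ are constants, and average over the data. By (1) and (2), both

$$\mathbb E\,\big|F^{-1}_{G_x(T)}(\alpha)-G_x^*(T)\big|\qquad\text{and}\qquad\mathbb E\,\big|F^{-1}_{G_n(T)}(\alpha)-G_n^*(T)\big|$$

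are at most $\alpha^{-1}\,\mathbb E\operatorname{osc}(f-f^*)$. Theorem 3 and Lemma 2, proved below, together with $\eta_n\le1$, $a\le1$ and (3), give

$$\mathbb E\operatorname{osc}(f-f^*)\le C(L+1)\,\eta_n^{1/(d+1)}\le C\Big(L+\frac1a\Big)\Psi_{f^*}(n)^{1/[2(d+1)]}.$$

This proves Theorem 1. For Theorem 2, note that $G_n^*(T)$ is an average of $n$ IID variables with mean $G_X^*(T)$ and absolute value at most $L\sqrt d$. Thus $\mathbb E|G_n^*(T)-G_X^*(T)|\le L\sqrt{d/n}$, and the triangle inequality finishes the proof. ∎

**Lemma 1.** *Assume (A3) and $\Pi(U_\eta)>0$. For every measurable $S(g,\mathcal D_n)\ge0$:*

$$\mathbb E\,S(f,\mathcal D_n)\le\log\int\mathbb E_g\big[e^{S(g,\mathcal D_n)}\big]\,d\Pi(g)+\frac{n\eta^2}{2\sigma^2}-\log\Pi(U_\eta).$$

*Proof.* The likelihood ratio $\ell_g$ of $g$ to $f^*$ satisfies

$$\log\ell_g=\frac1{\sigma^2}\sum_{i=1}^n\Big(\varepsilon^{(i)}u_i-\frac{u_i^2}2\Big),\qquad u_i:=(g-f^*)(x^{(i)}).$$

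The posterior is $\ell_g\,d\Pi(g)/Z$, where $Z:=\int\ell_g\,d\Pi(g)$ has mean one. Restricting this integral to $U_\eta$ and applying Jensen's inequality,

$$\mathbb E\log Z\ \ge\ \log\Pi(U_\eta)+\int\mathbb E[\log\ell_g]\,d\Pi(g\mid U_\eta)\ \ge\ \log\Pi(U_\eta)-\frac{n\eta^2}{2\sigma^2}.$$

In particular, $\log Z$ is integrable. A second use of Jensen's inequality gives

$$\mathbb E\,S(f,\mathcal D_n)+\mathbb E\log Z\ \le\ \log\mathbb E\big[Ze^{S(f,\mathcal D_n)}\big]\ =\ \log\int\mathbb E_g\big[e^{S(g,\mathcal D_n)}\big]\,d\Pi(g).$$

The equality holds because $Z$ cancels the denominator of the posterior, and $\ell_g$ then turns $\mathbb E_{f^*}$ into $\mathbb E_g$. Combine the two displays. ∎

**Lemma 2.** *For a $\mathrm{GP}(0,k)$ prior with continuous paths and $k\not\equiv0$, there is a constant $K$, depending only on $k$, such that $\eta_n\le K\epsilon_n$.*

*Proof.* Fix $\epsilon>\epsilon_n$ and put $A:=\{g:\|g\|_\infty<\epsilon\}$. For $h\in\mathcal H_k$, symmetry gives $\Pi(A+h)=\Pi(A-h)$. Averaging the Cameron–Martin formulas for $h$ and $-h$,

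$$\Pi(A+h)=e^{-\|h\|_k^2/2}\int_A\cosh(W_h)\,d\Pi\ \ge\ e^{-\|h\|_k^2/2}\,\Pi(A).$$

If $\|h-f^*\|_\infty<\epsilon$, then $A+h\subseteq U_{2\epsilon}$. Optimizing over $h$ and using (3),

$$-\log\Pi(U_{2\epsilon})\le\phi_{f^*}(\epsilon)\le n\epsilon^2.\tag{5}$$

Choose $x_0$ with $k(x_0,x_0)>0$. The ratio $-\log\Pi(|g(x_0)|<t)/\log(2/t)$ is positive and continuous for $t\in(0,1]$ and tends to $1$ as $t\to0$. It is therefore at least some $c_0>0$. Thus, if $\epsilon\le1$,

$$c_0\log(2/\epsilon)\le-\log\Pi(A)\le n\epsilon^2.\tag{6}$$

Let $K:=\sqrt{4+1/c_0}$. If $K\epsilon<1$, then (5) and (6) show that $\eta=K\epsilon$ satisfies (4). Otherwise $\eta_n\le1\le K\epsilon$. In both cases $\eta_n\le K\epsilon$, and we let $\epsilon\downarrow\epsilon_n$. ∎

### Proof of Theorem 3

Put $\Lambda:=\operatorname{Lip}(f-f^*)$. We always have $\operatorname{osc}(f-f^*)\le\sqrt d\,\Lambda$, which settles the case $\eta_n=1$. Otherwise, fix $\eta\in(0,1)$ satisfying (4) and set $\delta:=\eta^{2/(d+2)}\in[\eta,1)$.

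Partition $\mathcal C$ into $M:=\lceil1/\delta\rceil^d\le(2/\delta)^d$ equal cubes, each of diameter at most $\sqrt d\,\delta$. Let $N_B$ count the sample points in cube $B$, and define the largest standardized residual

$$R(g):=\max_{B:\,N_B>0}\ \frac1{\sigma\sqrt{N_B}}\,\Big|\sum_{i:\,x^{(i)}\in B}\big(y^{(i)}-g(x^{(i)})\big)\Big|.$$

*The residuals are small.* When $g$ generates the data, each standardized sum is $N(0,1)$ given the covariates. Bounding the maximum of the exponentials by their sum gives $\mathbb E_g\,e^{R(g)^2/4}\le\sqrt2M$. By (4),

$$\log(\sqrt2M)\le(d+1)\log(2/\eta)\le(d+1)n\eta^2,\qquad -\log\Pi(U_\eta)\le n\eta^2.$$

Apply Lemma 1 with $S=R^2/4$ for $f$, and Jensen's inequality for $f^*$:

$$\mathbb E\,R(f)^2+\mathbb E\,R(f^*)^2\le Cn\eta^2.\tag{7}$$

*Every cube is well sampled.* Let $N:=an/(2M)$ and $\Omega:=\{N_B\ge N\text{ for all }B\}$. Since $\delta^d=\eta^2/\delta^2$, we have $N\ge c\,n\eta^2/\delta^2$, and (4) gives $n\eta^2\ge\log2$. Each $N_B$ is binomial with mean at least $2N$, so the Chernoff bound yields

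$$\Pr(\Omega^c)\le Me^{-N/4}\le(2/\delta)^de^{-c/\delta^2}\le C\delta^2.\tag{8}$$

*Small residuals force a small error.* The sample average of $f-f^*$ in a cube is the average residual of $f^*$ minus that of $f$. On $\Omega$, its absolute value is at most $\sigma(R(f)+R(f^*))/\sqrt N$. Every value of $f-f^*$ in that cube lies within $\sqrt d\,\delta\Lambda$ of this average. Using the trivial bound outside $\Omega$,

$$\operatorname{osc}(f-f^*)\le2\sqrt d\,\delta\Lambda+\frac{2\sigma\big(R(f)+R(f^*)\big)}{\sqrt N}+\sqrt d\,\Lambda\,\mathbf 1_{\Omega^c}.$$

Take expectations and apply Cauchy–Schwarz to each term. By (A5′), (7) and (8), the three terms contribute at most $CL\delta$, $C\sqrt{n\eta^2/N}\le C\delta$, and $CL\delta$. Taking the infimum over $\eta$ proves the theorem. ∎

This completes the proof of Theorems 1 and 2. The remaining arguments concern only §5.

### Proof of Theorem 4

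For $g\sim\Pi$, the increment $g(x)-g(x')$ is a centered Gaussian variable that is bounded by (A5). Its variance $\|k(x,\cdot)-k(x',\cdot)\|_k^2$ is therefore zero. By continuity, almost every path is constant. By the reproducing property, so is every $h\in\mathcal H_k$.

Thus $G_x(T)=G_n(T)=0$ under the posterior, and the left sides of Theorems 1 and 2 are at most $\operatorname{osc}(f^*)$. For every $\epsilon>\epsilon_n$, (3) makes $\phi_{f^*}(\epsilon)$ finite, so $f^*$ is within $\epsilon$ of a constant. Hence

$$\operatorname{osc}(f^*)\le\min\{2\epsilon_n,L\sqrt d\}\le2\sqrt d\,(L+1)\min\{\epsilon_n,1\}\le\frac{\sqrt d}\alpha\Big(L+\frac1a\Big)\Psi_{f^*}(n)^{1/[2(d+1)]}.\qquad∎$$

### Proof of Theorem 5

Fernique's theorem (Bogachev, 1998, §2.8) states that if a measurable seminorm $p$ is almost surely finite under a centered Gaussian measure, then $e^{\lambda p^2}$ is integrable for some $\lambda>0$. It applies to $p=\operatorname{Lip}$, which is lower semicontinuous in the supremum norm.

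For $\epsilon>\epsilon_n$, use Lemma 1 with $S(g,\mathcal D_n)=\lambda\operatorname{Lip}(g)^2$ and $\eta=2\epsilon$. By (5), letting $\epsilon\downarrow\epsilon_n$,

$$\mathbb E\operatorname{Lip}(f)^2\le C(1+n\epsilon_n^2).$$

Thus (A5′) holds with $L$ replaced by $L+C(1+\sqrt n\,\epsilon_n)$. Theorem 3 and Lemma 2 give the claim. ∎
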